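# Bump attractors that encode certainty at every gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ring network can store the position of a cue in the location of an activity bump, and its certainty in the bump's amplitude. The standard construction works at only one value of the neuronal gain. We ask which networks keep a continuum of amplitudes over an interval of gains. We consider a single population with a continuously differentiable firing rate, and continua that reach down to an otherwise stable uniform state. Up to scaling, the answer is a one-parameter family: the weight must be $-|\sin(x/2)|^{2m}$, and the firing rate must be $(-u)^{-1-1/m}$ over the range of the uniform states. Thus gain independence forces a hidden Möbius symmetry. With this firing rate on all of $u<0$, every solution converges to a point of a hyperbolic plane of bumps. The case $m=1$ is a cosine network. When its continuum of neurons spikes stochastically and rates do not saturate, the normalized population vector is an exact martingale, and this property characterizes the network. The remembered position then converges almost surely, and the encoded certainty equals the expected cosine of all the drift still to come.

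## 1 Introduction

During the delay of a spatial working memory task, cells tuned to the cue continue to fire (Funahashi et al 1989). The level of such activity can also reflect uncertainty about the target (Basso and Wurtz 1997). Neural field models describe it as a bump whose position is neutrally stable (Amari 1977). This neutrality follows from rotational symmetry, so it is unaffected when all neurons become slightly more or less excitable.

Carroll, Josić and Kilpatrick (2014) made the amplitude of the bump neutrally stable too, and interpreted it as certainty. Their second neutral direction requires the slope of a piecewise linear firing rate to match the recurrent excitation exactly. Later studies used amplitude dynamics for evidence integration and approximate Bayesian filtering (Esnaola-Acebes et al 2022; Kutschireiter et al 2023). There are several ways to reduce the sensitivity to gain. Corrective feedback makes the drift in amplitude slow (Lim and Goldman 2014). A second, exactly balanced field makes every location an integrator (Wojtak et al 2021). Staircase firing rates replace the continuum by finitely many robust levels (Cihak and Kilpatrick 2024).

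We ask whether the original one-population equation can hold an exact continuum while its gain varies. We show that it can, and find all networks that do so under the smoothness and stability conditions of section 2. It is well known that symmetry produces neutral directions (Zhang et al 2022; Mo 2026). Our main result goes the other way: it assumes no symmetry beyond rotations and reflections, and deduces invariance under all Möbius maps of the ring.

These networks also respond to noise in an unusual way. Bump positions typically diffuse (Burak and Fiete 2012; Kilpatrick and Ermentrout 2013), as Agathe-Nerine (2023) proved for a spiking ring with cosine weights and a steep sigmoid. For the cosine member of our family, without saturation, we bound the probability of a large error uniformly in both the delay and the noise level.

Several of our tools are classical. The conformal invariance of integral equations with power kernels was used by Lieb (1983), and we rely on Li's (2004) classification of their solutions for negative exponents. Möbius maps also organize the dynamics of coupled oscillators (Marvel et al 2009). To our knowledge, the classification by gain independence and the results on spiking noise are new.

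## 2 Ring networks with variable gain

For functions on the ring $[-\pi,\pi)$ we write
$$\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g\,dx,\qquad \hat g_k=\langle g e^{-ikx}\rangle,\qquad (w*g)(x)=\langle w(x-\cdot)g\rangle .$$
We work with continuous functions and the supremum norm. We also write $\mathbf e(x)=(\cos x,\sin x)$ and $(z)_k=z(z+1)\cdots(z+k-1)$, and let $\Pi$ be the projection onto the Fourier modes $\pm1$.

The network is
$$\frac{\partial u}{\partial t}=-u+s\,w*f(u)+I(x,t).\tag{2.1}$$
The weight $w$ is even and integrable, with Fourier coefficients $w_k$. Convolution with $w$ is therefore compact, and $w_k\to0$. The firing rate $f$ is non-negative, non-decreasing and $C^1$ on an open interval. The gain $s>0$ multiplies all rates, or equivalently all synapses. A fixed background input is absorbed by shifting $u$, so $I=0$ except while a cue is present.

A uniform state satisfies $\bar u=sw_0f(\bar u)$, and its eigenvalues are
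$$\lambda_k=-1+sf'(\bar u)w_k .$$
Such a state has no preferred position and so represents zero certainty. We say that the network *encodes certainty at* $\bar u$ if

1. $\bar u$ is a limit of non-constant stationary solutions with the same gain, and
2. $\lambda_k<0$ for all $|k|\ne1$.

The first condition says that arbitrarily small certainties can be stored. The second says that all other distortions decay. We call the network *gain independent* if it encodes certainty at $\bar u(s)$ for every $s$ in an open interval $S$, with $\bar u(s)$ continuous.

## 3 Neutral stability at every gain in a single population

We first show that gain independence makes the firing rate a power law, whose exponent then determines every Fourier coefficient of the weight. Next we show that the resulting bumps attract all solutions. Finally we specialize to the cosine weight, and study how it integrates cues and responds to spiking noise.

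### 3.1 Stationary Bump Solutions

**Result 1.** *If the network (2.1) is gain independent, then $\bar u(S)\subset(-\infty,0)$, and there are constants $m,C_w,C_f>0$ such that*
$$w(x)=-C_w|\sin(x/2)|^{2m}\ \text{ a.e.},\qquad f(u)=C_f(-u)^{-1-1/m}\ \text{ on }\bar u(S).\tag{3.1}$$

The converse is established in section 3.2.

*The firing rate.* If no $\lambda_k$ vanished, the inverse function theorem would make $\bar u$ an isolated stationary solution. Hence $\lambda_1=0$, so
$$sw_1f'(\bar u)=1,\qquad \bar u=sw_0f(\bar u).$$
The first equation shows that $s\mapsto\bar u(s)$ is injective. Thus $\bar u(S)$ is an open interval, on which $f'>0$ and therefore $f>0$. The second equation then gives $w_0\neq0$ and $\bar u\ne0$. Eliminating $s$ yields $uf'(u)=pf(u)$ with $p=w_0/w_1\neq 0$. So $f=C_f|u|^p$ on $\bar u(S)$. Since $\lambda_0=p-1$, we have $p<1$.

Now fix one gain. For a stationary solution $U$ near $\bar u$, set $v=U/\bar u$ and $r=v^p$. Let $g(r)=r^{1/p}$, and let $K$ be convolution with $w/w_0$. Stationarity reads
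$$v=g(r)=Kr.\tag{3.2}$$
The multipliers $\kappa_k=w_k/w_0$ satisfy $\kappa_0=1$, $\kappa_1=1/p$, and $\kappa_k\ne1/p$ for $|k|\ne1$. In particular, $1/p-K$ is invertible on $\ker\Pi$.

*An analytic curve of bumps.* For each small value of $\Pi r$, the equation $(1-\Pi)(g(r)-Kr)=0$ has a unique solution near $1$, depending analytically on $\Pi r$. By uniqueness, the solution $r(A)$ with $\Pi r=2A\cos x$ is even in $x$. What remains of Eq. (3.2) is one scalar analytic equation in $A$. After rotating the solutions in condition 1, we see that it has nonzero roots accumulating at $0$. It therefore holds for all small $A$.

Expand $r=1+2A\cos x+\sum_{j\ge2}A^jr^{(j)}$. For $j\geq2$, the function $(1/p-K)r^{(j)}$ is a linear combination of products of earlier coefficients whose orders sum to $j$. By induction, the coefficients of $A^j$ in $r$ and $v$ are trigonometric polynomials of degree at most $j$.

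Call an analytic curve of even pairs $(r,v)$ *graded* if it has this degree property, starts at $(1,1)$, and satisfies $v=g(r)$ and $\hat r_1=A$. For a graded curve and $k\ge0$, write
$$\hat r_k=c_kA^k+O(A^{k+1}),\qquad \hat v_k=b_kA^k+O(A^{k+1}),\qquad d_k=b_k-c_k/p .$$
Comparing terms of top degree gives $\sum b_kz^k=(\sum c_kz^k)^{1/p}$ as formal series. Hence $d_n$ depends only on $c_1,\dots,c_{n-1}$.

*A comparison curve.* We construct an explicit graded curve $(r^*,v^*)$ with three properties:

- (a) For each $k$, the vector $(\hat r_k^*,\hat v_k^*)$ stays on a fixed line through the origin as $A$ varies.
- (b) $\hat v^*_k=\kappa_k\hat r^*_k$ for $k=0,1$.
- (c) For each $n\ge2$, either $\hat r^*_n$ and $\hat v^*_n$ both vanish identically, or $d_n^*\ne0$.

For $p\ne-1$, put $\sigma=1/(p+1)$, so that $1-\sigma=p\sigma$ and $\sigma\notin\{0,\frac12,1\}$. Take
$$r^*=P_\rho^{1-\sigma},\qquad v^*=P_\rho^{\sigma},\qquad P_\rho(x)=\frac{1-\rho^2}{|1-\rho e^{ix}|^2}.$$
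Multiplying two binomial series gives $\hat v_k^*=(\sigma)_kh_k$ for $k\geq0$, where
$$h_k=\frac{\rho^k}{k!}(1-\rho^2)^\sigma\,{}_2F_1(\sigma,\sigma+k;k+1;\rho^2).$$
Euler's transformation ${}_2F_1(a,b;c;z)=(1-z)^{c-a-b}{}_2F_1(c-a,c-b;c;z)$ shows that $h_k$ is unchanged by $\sigma\mapsto1-\sigma$. Therefore
$$\hat v^*_k=(\sigma)_kh_k,\qquad \hat r^*_k=(1-\sigma)_kh_k.\tag{3.3}$$
This gives (a) and (b). Reparameterizing by $A=\hat r_1^*=(1-\sigma)\rho+O(\rho^3)$ makes the curve graded, with
$$d^*_n=\frac{\sigma}{n!\,(1-\sigma)^n}\left[\prod_{j=1}^{n-1}(j+\sigma)-\prod_{j=1}^{n-1}(j+1-\sigma)\right].$$
For $n\geq2$ the two products have different absolute values, because
$$(j+\sigma)^2-(j+1-\sigma)^2=(2\sigma-1)(2j+1)\tag{3.4}$$
has the same strict sign for all $j\ge0$. This gives (c).

For $p=-1$, take instead
$$r^*=\sqrt{1+4A^2\cos^2x}+2A\cos x,\qquad v^*=\sqrt{1+4A^2\cos^2x}-2A\cos x .$$
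This curve is graded. Its even modes agree, its first modes are opposite, and its other odd modes vanish. For even $n\geq2$ we have $d_n^*=2\binom{1/2}{n/2}\neq0$. So (a)–(c) hold again.

*The comparison curve is stationary.* We claim that $v^*=Kr^*$. Suppose not, and let $n$ be the first non-negative index for which $\hat v_n^*-\kappa_n\hat r_n^*$ is not identically zero. By (b) and (c), $n\ge2$ and $d_n^*\ne0$. The residual $v^*-Kr^*$ contains only modes $|k|\ge n$, so the degree property makes it $O(A^n)$.

The difference $D=r-r^*$ lies in $\ker\Pi$ and satisfies
$$(1/p-K)D=-(v^*-Kr^*)-\big[g(r)-g(r^*)-D/p\big].$$
The bracket is $O(|A|\,\|D\|)$, so $D=O(A^n)$. Hence $c_k=c_k^*$ for $k<n$, and
$$d_n=d_n^*\ne0.\tag{3.5}$$

Using $\partial_Av^*=g'(r^*)\partial_Ar^*$, we have the identity
$$\langle v\,\partial_Ar^*-r\,\partial_Av^*\rangle=\big\langle [g(r)-g(r^*)-g'(r^*)D]\,\partial_Ar^*\big\rangle+\langle v^*\partial_Ar^*-r^*\partial_Av^*\rangle .$$
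The last average vanishes by Parseval's identity and (a). The right side is thus $O(\|D\|^2)=O(A^{2n})$.

Now expand the left side in Fourier modes. Modes $|k|<n$ contribute nothing, since both curves satisfy $\hat v_k=\kappa_k\hat r_k$ there. Modes $|k|>n$ together contribute $O(A^{2n+1})$, by the degree property and the Cauchy–Schwarz inequality. Modes $\pm n$ contribute
$$2n\,(c_n^*b_n-b_n^*c_n)A^{2n-1}+O(A^{2n}).$$
It follows that $c_n^*b_n=b_n^*c_n$, or equivalently $c_n^*d_n=d_n^*c_n$. By Eq. (3.5), $c_n=c_n^*$ and $b_n=b_n^*$, so $b_n^*=\kappa_nc_n^*$. The vector $(c_n^*,b_n^*)$ is nonzero and spans the line in (a). Hence $\hat v_n^*=\kappa_n\hat r_n^*$ identically, which is a contradiction.

*The weight.* If $p=-1$, the claim gives $\kappa_k=1$ for all even $k$, contradicting $\kappa_k\to0$. Otherwise Eq. (3.3) gives
$$(\sigma)_k=\kappa_k(1-\sigma)_k\qquad\text{for all }k\geq0.$$
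If $-1<p<1$, then $\sigma>\frac12$, and Eq. (3.4) gives $|(\sigma)_k|>|(1-\sigma)_k|$ for $k\geq1$. This also contradicts $\kappa_k\to0$. Thus $p<-1$. Setting $m=-\sigma>0$, we obtain
$$p=-1-\frac1m,\qquad \kappa_k=\frac{(-m)_k}{(1+m)_k}.\tag{3.6}$$

The function $\chi=|\sin(x/2)|^{2m}$ satisfies $(e^{ix}-1)\chi'=im(e^{ix}+1)\chi$. Hence $(k+1+m)\hat\chi_{k+1}=(k-m)\hat\chi_k$, so $\kappa_k=\hat\chi_k/\hat\chi_0$ and $w$ is a multiple of $\chi$. Finally, $|u|^p$ is increasing only for $u<0$. Therefore $\bar u<0$ and $w_0<0$, which proves Result 1.

The network is purely inhibitory. Each cell suppresses cells of different preference, and leaves those of the same preference alone.

### 3.2 Stability of Bump Solutions

We absorb $C_w$ and $C_f$ into the gain, so that $w=-\chi/\langle\chi\rangle$. We take $f(u)=(-u)^{-q}$ for all $u<0$, with $q=1+1/m$. For a vector $\mathbf a=a\,\mathbf e(\Delta)$ with $0\leq a<1$, define
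$$B_{\mathbf a}(x)=\left(\frac{1-a\cos(x-\Delta)}{\sqrt{1-a^2}}\right)^m .$$

**Result 2.** *For all $m,s>0$, the stationary solutions of this network are exactly $U=-s^{1/(q+1)}B_{\mathbf a}$ with $a<1$. They all have the same spectrum, consisting of $-1$ and*
$$\lambda_0=-2-\frac1m,\qquad\lambda_{\pm k}=-1+\frac{(1-m)_{k-1}}{(2+m)_{k-1}},\quad k\ge1.\tag{3.7}$$
*Every continuous, negative initial condition converges uniformly and exponentially to one of them.*

Here $\lambda_{\pm1}=0$. All other eigenvalues are negative, since $|j-m|<j+1+m$. Thus the network is gain independent with $S=(0,\infty)$. The position of the bump is $\Delta$. As the certainty $a$ grows, the rate profile narrows, and its peak rises in proportion to $[(1+a)/(1-a)]^{(m+1)/2}$.

*Symmetry.* Setting $u=-s^{1/(q+1)}v$ removes the gain:
$$\partial_tv=-v+Kv^{-q}.\tag{3.8}$$
Let $\phi$ be the map of the ring induced by a conformal automorphism of the unit disc. Then $\phi'$ is a rotated Poisson kernel, and
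$$\sin^2\frac{\phi(x)-\phi(y)}2=\phi'(x)\phi'(y)\sin^2\frac{x-y}2 .$$
Define $T_\phi v=(\phi')^{-m}\,v\circ\phi$. A change of variables gives
$$T_\phi(K\mu)=K\big((\phi')^{m+1}\mu\circ\phi\big).\tag{3.9}$$
Since $mq=m+1$, the maps $T_\phi$ commute with Eq. (3.8). The orbit of the stationary solution $1$ is the family $B_{\mathbf a}$, with $a=2\rho/(1+\rho^2)$. This orbit is the Möbius group modulo rotations, a hyperbolic plane. Every linearization is conjugate to $L=-1-qK$, and Eq. (3.6) gives Eq. (3.7).

*Local convergence.* Near $1$ we can write $v=B_{\mathbf a}+z$ with $\Pi z=0$. Because every $B_{\mathbf a}$ is stationary,
$$\dot z=Lz+O\big((a+\|z\|)\|z\|\big),\qquad \dot{\mathbf a}=O\big((a+\|z\|)\|z\|\big).$$
The spectrum of $L$ on $\ker\Pi$ is negative and bounded away from zero. By Gronwall's inequality, $z$ decays exponentially while $a$ and $\|z\|$ remain small. The total change in $\mathbf a$ during that time is $O(\|z(0)\|)$. So solutions that start close enough to $1$ stay close, and converge exponentially to a bump.

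*Compactness up to symmetry.* For any positive continuous $v_0$,
$$v(t)=e^{-t}v_0+K\mu_t,\qquad \mu_t=\int_0^te^{-(t-t')}v(t')^{-q}\,dt' .$$
In particular $v\ge e^{-t}v_0$, so the solution exists for all time.

We first show that for every positive continuous $\mu$ there are $\beta>0$ and $\mathbf a$ with
$$\beta B_{\mathbf a}\le K\mu\le C_m\beta B_{\mathbf a},\tag{3.10}$$
where $C_m$ depends only on $m$. As in the construction of $L_p$ centroid bodies (Lutwak and Zhang 1997), define for $\xi\in\mathbb R^2$
$$H(\xi)=\big\langle|\xi_2\cos(y/2)-\xi_1\sin(y/2)|^{2m}\mu(y)\big\rangle^{1/(2m)}.$$
Then $K\mu(x)$ is a fixed multiple of $H(\mathbf e(x/2))^{2m}$. With $\gamma=\min(1,2m)$, the function $H^\gamma$ is subadditive. Each point in the convex hull of $\{H\le1\}$ is a convex combination of three points of that set, so $H\le3^{1/\gamma}$ on the hull. By John's (1948) theorem, a symmetric planar convex body lies between a centered ellipse and its dilation by $\sqrt2$. Hence $H^2$ is comparable to a positive definite quadratic form, with constants depending only on $m$. At $\mathbf e(x/2)$, such a form is a positive multiple of $1-\mathbf a\cdot\mathbf e(x)$ with $a<1$. This proves Eq. (3.10).

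In what follows $t\ge1$, and constants may depend on $v_0$. Since $\mu_t\ge e^{1-t}\mu_1$, we have $K\mu_t\le v(t)\le CK\mu_t$. By Eq. (3.10), there are $\phi_t$ and $\beta_t$ such that $V_t=T_{\phi_t}v(t)$ satisfies
$$\beta_t\le V_t\le C\beta_t .$$

The quantity $N=\langle v^{-1/m}\rangle$ and the range of the ratio $(Kv^{-q})/v$ are both invariant under $T_\phi$. So $N$ is comparable to $\beta_t^{-1/m}$, and the ratio is comparable to $\beta_t^{-q-1}$, hence to $N^{2m+1}$. The equation
$$\dot N=\frac1m\left\langle v^{-1/m}\left(1-\frac{Kv^{-q}}v\right)\right\rangle$$
now shows that $N$ increases when it is small and decreases when it is large. Thus $N$ and $\beta_t$ stay in compact subsets of $(0,\infty)$.

It follows that $\partial_tv\ge(c-1)v$ for some $c>0$, so $e^{-t}v_0/v(t)\to0$ uniformly. By Eq. (3.9), $V_t=K\tilde\mu_t+o(1)$, where $\tilde\mu_t\ge0$ and $\langle\tilde\mu_t\rangle\le\max V_t$ is bounded. Since $\chi$ is continuous, the functions $K\tilde\mu_t$ are equicontinuous. Hence $V_{t_j}$ converges uniformly to some $V>0$ along a sequence $t_j\to\infty$.

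*The limit is a bump.* The energy
$$E(v)=\tfrac12\langle v^{-q}Kv^{-q}\rangle-(m+1)\langle v^{-1/m}\rangle$$
is invariant under $T_\phi$ and satisfies $\dot E=-q\langle v^{-q-1}(\partial_tv)^2\rangle$. So $E(v(t))$ decreases to $E(V)$. The solution starting from $V$ is, at time $t'$, the limit of $T_{\phi_{t_j}}v(t_j+t')$. Its energy is therefore constant, and $V$ is stationary.

We now use Theorem 1.5 of Li (2004) in dimension one. It states that every non-negative measurable solution of
$$W(X)=\int_{\mathbb R}|X-Y|^{2m}W(Y)^{-1-1/m}\,dY$$
is a positive multiple of $(d+(X-X_0)^2)^m$ for some $d>0$ and $X_0\in\mathbb R$. With $X=\tan(x/2)$, a constant multiple of $(1+X^2)^mV(x)$ solves this equation. So $V$ is a multiple of some $B_{\mathbf a}$, and stationarity makes the multiple $1$. The same reasoning applies to every stationary solution.

Consequently, for large $j$ some symmetry carries $v(t_j)$ arbitrarily close to $1$. Applying local convergence and then undoing this one symmetry proves Result 2.

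The memory also survives gain changes during the delay. For a time-dependent gain, $u=-\beta(t)B_{\mathbf a}$ solves Eq. (2.1) whenever $\dot\beta=-\beta+s(t)\beta^{-q}$. Both position and certainty stay exactly fixed.

### 3.3 Integrating Input

For $m=1$ the network is
$$w(x)=-1+\cos x,\qquad f(u)=u^{-2}\quad(u<0).\tag{3.11}$$
Its weight belongs to the cosine class of Carroll et al (2014). Higher Fourier modes decay, so we take $u=-M(1-\mathbf a\cdot\mathbf e(x))$ with $M>0$. Differentiating the identity $\langle(M-\mathbf A\cdot\mathbf e)^{-1}\rangle=(M^2-|\mathbf A|^2)^{-1/2}$ in $M$ and $\mathbf A$ gives the mean rate and its first moment:
$$R=s\langle f(u)\rangle=\frac{s}{M^2(1-a^2)^{3/2}},\qquad s\langle \mathbf e\,f(u)\rangle=R\,\mathbf a.\tag{3.12}$$
So $\mathbf a$ is the normalized population vector of the firing rates, even away from equilibrium. In geometric modeling, the second identity is the linear precision of Wachspress coordinates on a disc (Warren et al 2007).

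Let a cue at angle $\theta(t)$ act through the same synapses, so that $I=I_0(t)\,w(x-\theta(t))$ with $I_0\ge0$. Substituting into Eq. (2.1) gives
$$\dot M=-M+R+I_0,\qquad \dot{\mathbf a}=\frac{I_0}{M}\big(\mathbf e(\theta)-\mathbf a\big).$$
Thus $\mathbf a(t)$ is a weighted average of its initial value and the cue directions. Starting from the uniform state, a cue at a fixed angle gives
$$a(t)=1-\exp\left(-\int_0^t\frac{I_0}{M}\,dt'\right).$$
Longer exposure raises the certainty, while a cue at the opposite angle initially lowers it. When the cue ends, $\mathbf a$ stops changing at once.

### 3.4 Diffusion of Bumps in a Spiking Network

We introduce noise through a nonlinear Hawkes process, the usual spiking counterpart of Eq. (2.1) (Chevallier et al 2019), keeping a continuum of positions. Spikes occur with intensity
$$\frac{s}{\varepsilon}f(u(y,t^-))\,\frac{dy}{2\pi}\,dt .$$
A spike at $y$ adds $\varepsilon\delta_y$ to a measure $\mu_t$ of synaptic traces, which otherwise decays at unit rate. The input is $u(x,t)=\int w(x-y)\,\mu_t(dy)$, and $\mu_0$ has a positive continuous density. We set
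$$M=\int\mu_t(dy),\qquad \mathbf a=a\,\mathbf e(\Delta)=\frac1M\int\mathbf e(y)\,\mu_t(dy).$$
For the network (3.11), these are the variables of section 3.3. Let $\mathcal F_t$ denote the history up to time $t$.

**Result 3.** *Consider the network (3.11) with any $\varepsilon>0$. The gain may be any predictable process with values in a fixed interval $[s_-,s_+]\subset(0,\infty)$. Then $\mathbf a(t)$ is a martingale, and it converges almost surely to a unit vector $\mathbf e(\Delta_\infty)$. Whenever $a(t)>0$,*
$$\mathbb E\big[\cos(\Delta_\infty-\Delta(t))\mid\mathcal F_t\big]=a(t).\tag{3.13}$$
*If $a(0)>0$ and $0<\alpha\le\pi/2$, then, with distance measured on the ring,*
$$\mathbb P\big(|\Delta(t)-\Delta(0)|\ge\alpha\text{ for some }t\ge0\big)\le\frac{1-a(0)}{1-\cos\alpha}.\tag{3.14}$$

Spikes only lower $u$, so $-u(x,t)\ge e^{-t}\min(-u(\cdot,0))$. The intensity is therefore bounded on bounded time intervals. The process is defined for all time, and $a(t)<1$.

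Between spikes $\mathbf a$ is constant. A spike at $y$ changes it by
$$\frac{\varepsilon}{M+\varepsilon}\big(\mathbf e(y)-\mathbf a\big).\tag{3.15}$$
By Eq. (3.12), the conditional mean of $\mathbf e(y)$ at a spike is exactly $\mathbf a$. So, like the color fractions in a Pólya urn, $\mathbf a$ is a bounded martingale. It converges almost surely and in mean square to a limit $\mathbf a_\infty$.

We next show that $|\mathbf a_\infty|=1$. The conditional mean of $|\mathbf e(y)-\mathbf a|^2$ is $1-a^2$, and spikes arrive at total rate $R/\varepsilon$. Hence
$$1\ge\mathbb E|\mathbf a_\infty-\mathbf a(0)|^2=\mathbb E\int_0^\infty\frac{\varepsilon R\,(1-a^2)}{(M+\varepsilon)^2}\,dt\ge\varepsilon s_-\,\mathbb E\int_0^\infty\frac{dt}{(M+\varepsilon)^4}.$$
The last integral is finite almost surely. By Jensen's inequality,
$$\frac1T\int_0^TM\,dt\to\infty\quad\text{almost surely}.\tag{3.16}$$

For $\delta>0$, let $t_\delta$ be the first time at which $1-a^2<\delta$. Before $t_\delta$ we have $R\le C_\delta M^{-2}$, with $C_\delta=s_+\delta^{-3/2}$. Consider $h(M)=\max(M-1-\varepsilon,0)$. Decay changes $h$ at a rate of at most $1+\varepsilon-M$. A spike raises $h$ by at most $\varepsilon$, and only if $M>1$, so spikes add at most $C_\delta$ to its drift. Since $h\geq0$,
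$$\mathbb E\int_0^{T\wedge t_\delta}M\,dt\le h(M(0))+(1+\varepsilon+C_\delta)T .$$
Dividing by $T$ and using Fatou's lemma with Eq. (3.16) gives $\mathbb P(t_\delta=\infty)=0$. This holds for every $\delta$. On bounded time intervals $a$ takes finitely many values, all below $1$, so $|\mathbf a_\infty|=1$.

Now $\mathbb E[\mathbf e(\Delta_\infty)\mid\mathcal F_t]=\mathbf a(t)$, and taking the scalar product with $\mathbf e(\Delta(t))$ gives Eq. (3.13). Finally, $1-\mathbf a(t)\cdot\mathbf e(\Delta(0))$ is a non-negative martingale starting at $1-a(0)$. It is at least $1-\cos\alpha$ whenever the error is at least $\alpha$. The maximal inequality gives Eq. (3.14), which completes the proof.

For example, a bump with $a(0)=0.99$ has at most a 2% chance of ever moving by $60^\circ$, whatever the noise level. We now show that no other network conserves its population vector in this way.

**Result 4.** *Let $w$ be continuous and even. Let $f$ be positive, non-decreasing and $C^1$ on an open interval containing the values of $w*\mu$ for every positive continuous density $\mu$. If $\mathbf a$ has zero drift at every such state, then $w=-C_w(1-\cos x)$ and $f(u)=C_fu^{-2}$ for $u<0$, with $C_w,C_f>0$.*

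The jump formula (3.15) holds for any network, so zero drift means
$$\frac{\langle e^{-ix}f(w*\mu)\rangle}{\langle f(w*\mu)\rangle}=\frac{\hat\mu_1}{\hat\mu_0}.\tag{3.17}$$
Linearizing at $\mu\equiv M$ gives $Mw_1f'(Mw_0)=f(Mw_0)$ for all $M>0$. Hence $w_0,w_1\ne0$, and $f=C_f|u|^p$ on the half-line containing $w_0$, with $p=w_0/w_1$. This function has no positive continuous extension to $u=0$. So $w*\mu$ never vanishes, and $w$ has one sign. Thus $|w_1|<|w_0|$, and $|p|>1$.

Take $\mu=1+\eta$, with $\eta$ small and of mean zero, and put $z=w*\eta/w_0$. Then $\hat\eta_1=p\hat z_1$, and Eq. (3.17) becomes
$$\langle e^{-ix}(1+z)^p\rangle=p\hat z_1\langle(1+z)^p\rangle .$$
Its cubic terms, divided by $p(p-1)/6$, give
$$(p-2)\langle e^{-ix}z^3\rangle=3p\,\hat z_1\langle z^2\rangle .$$
This identity is homogeneous, so it holds without the smallness assumption. The choice $z=2\cos x$ gives $3(p-2)=6p$, so $p=-2$.

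If $w_k\ne0$ for some $k\ge2$, we could take $z=2\cos x+2\zeta\cos kx$ for any real $\zeta$. The coefficient of $\zeta^2$ would then give $6(p-2)=6p$, which is false. Hence $w=w_0(1-\cos x)$. Monotonicity of $f$ forces $w_0<0$, proving Result 4.

## 4 Gain independence with separate excitatory and inhibitory populations

The weight in Eq. (3.11) can also be built from the two-population architecture of Carroll et al (2014):
$$\partial_tu=-u+s\,w_{ee}*f(u)-w_{ie}*u_i,\qquad \tau\,\partial_tu_i=-u_i+s\,w_{ei}*f(u).$$
We take $w_{ee}=w_{ei}=1+\cos x$, $w_{ie}=2$ and $f(u)=u^{-2}$. The effective weight $w_{ee}-w_{ie}*w_{ei}$ is $-1+\cos x$, so the bumps of Result 2 are stationary for every $s$ and $\tau>0$. We show that slow inhibition limits the certainty that can be stored stably, and that the limit does not depend on the gain.

The modes $|k|\geq2$ of $u$ decay autonomously, and the non-constant modes of $u_i$ do not feed back. They contribute only the eigenvalues $-1$ and $-1/\tau$. Write $u=-M+\mathbf A\cdot\mathbf e$, $Y=2\langle u_i\rangle$ and $G=s(M^2-|\mathbf A|^2)^{-3/2}$. By Eq. (3.12),
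$$\dot{\mathbf A}=(G-1)\mathbf A,\qquad \dot M=-(1+G)M+Y,\qquad \tau\dot Y=-Y+2GM .$$
At a bump, $G=1$ and $Y=2M$. Rotation gives one zero eigenvalue. For $0<a<1$, the remaining Jacobian in the variables $(\delta|\mathbf A|/|\mathbf A|,\ \delta M/M,\ \delta Y/M)$ is
$$\begin{pmatrix}\nu a^2&-\nu&0\\-\nu a^2&\nu-2&1\\2\nu a^2/\tau&2(1-\nu)/\tau&-1/\tau\end{pmatrix},\qquad \nu=\frac3{1-a^2}.$$
Its characteristic equation is
$$\lambda\Big[(1-a^2)\tau\lambda^2+\big(1-\tau-a^2(1+5\tau)\big)\lambda+3\big(1-a^2(1+2\tau)\big)\Big]=0 .$$
The root $\lambda=0$ corresponds to certainty. If the middle coefficient of the quadratic is positive, so is the last. Therefore all eigenvalues other than the two neutral ones have negative real part exactly when
$$a^2<\frac{1-\tau}{1+5\tau}.$$

## 5 Discussion

We have determined which smooth one-population ring networks store arbitrarily small certainties, near an otherwise stable uniform state, over an interval of gains. In all of them, position and certainty are neutral for the same reason: they are coordinates on one orbit of the Möbius group. These networks also have a simple signature. Changing the gain multiplies stationary rates by a factor proportional to $s^{m/(2m+1)}$ and leaves tuning width unchanged, whereas changing the certainty alters height and width together.

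Tuning is still required, although it no longer involves the gain. Result 1 shows that the shapes of $w$ and $f$ must be exact, as must the background input that places the pole of $f$ at zero. The classification does not cover continua that stay away from the uniform state. Nor does it cover a uniform state at a corner of $f$, as in the construction of Carroll et al (2014).

The pole is not needed for local results. We may replace $f$ by a bounded sigmoid that agrees with it on a large compact interval. Every bump with values in the interior of that interval remains stationary and locally stable, so a saturating network can cover any compact range of gains and certainties. For $m=1$, the bound (3.14) then holds up to the first time that $u$ leaves the interval. Global attraction and the convergence in Result 3 do use the unsaturated firing rate.

Under spiking noise the position settles because the bump sharpens without limit, which a finite network cannot do. This sharpening also affects how certainty should be read. The value $a(0)$ measures the total drift over an unlimited delay, while $a(t)$ measures only the drift that remains. We have not analyzed networks with finitely many neurons, additive noise, or spiking noise for $m\ne1$.

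## References

Agathe-Nerine Z (2023) Stability of wandering bumps for Hawkes processes interacting on the circle. arXiv:2307.05982

Amari S (1977) Dynamics of pattern formation in lateral-inhibition type neural fields. Biol Cybern 27:77–87

Basso MA, Wurtz RH (1997) Modulation of neuronal activity by target uncertainty. Nature 389:66–69

Burak Y, Fiete IR (2012) Fundamental limits on persistent activity in networks of noisy neurons. PNAS 109:17645–17650

Carroll SR, Josić K, Kilpatrick ZP (2014) Encoding certainty in bump attractors. J Comput Neurosci 37:29–48. arXiv:1308.5050

Chevallier J, Duarte A, Löcherbach E, Ost G (2019) Mean field limits for nonlinear spatially extended Hawkes processes with exponential memory kernels. Stoch Process Appl 129:1–27

Cihak HL, Kilpatrick ZP (2024) Robustly encoding certainty in a metastable neural circuit model. arXiv:2405.13182

Esnaola-Acebes JM, Roxin A, Wimmer K (2022) Flexible integration of continuous sensory evidence in perceptual estimation tasks. PNAS 119:e2214441119

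Funahashi S, Bruce CJ, Goldman-Rakic PS (1989) Mnemonic coding of visual space in the monkey's dorsolateral prefrontal cortex. J Neurophysiol 61:331–349

John F (1948) Extremum problems with inequalities as subsidiary conditions. In: Studies and Essays Presented to R. Courant, Interscience, pp 187–204

Kilpatrick ZP, Ermentrout B (2013) Wandering bumps in stochastic neural fields. SIAM J Appl Dyn Syst 12:61–94

Kutschireiter A, Basnak MA, Wilson RI, Drugowitsch J (2023) Bayesian inference in ring attractor networks. PNAS 120:e2210622120

Li YY (2004) Remark on some conformally invariant integral equations: the method of moving spheres. J Eur Math Soc 6:153–180. arXiv:math/0307093

Lieb EH (1983) Sharp constants in the Hardy–Littlewood–Sobolev and related inequalities. Ann Math 118:349–374

Lim S, Goldman MS (2014) Balanced cortical microcircuitry for spatial working memory based on corrective feedback control. J Neurosci 34:6790–6806

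Lutwak E, Zhang G (1997) Blaschke–Santaló inequalities. J Differential Geom 47:1–16

Marvel SA, Mirollo RE, Strogatz SH (2009) Identical phase oscillators with global sinusoidal coupling evolve by Möbius group action. Chaos 19:043104

Mo HH (2026) Symmetry, defects, and diffusion in continuous-memory recurrent networks. arXiv:2605.03338

Warren J, Schaefer S, Hirani AN, Desbrun M (2007) Barycentric coordinates for convex sets. Adv Comput Math 27:319–338

Wojtak W, Coombes S, Avitabile D, Bicho E, Erlhagen W (2021) A dynamic neural field model of continuous input integration. Biol Cybern 115:451–471

Zhang W, Wu YN, Wu S (2022) Translation-equivariant representation in recurrent networks with a continuous manifold of attractors. Adv Neural Inf Process Syst 35
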